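# LOW-RANK TRAINING DYNAMICS FOR ALL TIME IN SANDWICH NETWORKS WITH A BINDING LIPSCHITZ BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sandwich layer builds a Lipschitz bound into a network through a Cayley transform. For two-layer Sandwich networks, a recent theorem bounds how much one step of gradient descent (GD) leaks out of a fixed low-rank block. That theorem assumes decay of the gradient along the trajectory, holds up to a fixed horizon, and leaves the spectral tail of the gradient in the bound. We bound the leakage summed over all steps, from initialization to convergence, under conditions that can be checked before training. We allow unwhitened data and general smooth convex losses. For whitened data and squared loss, the block has size $K\times K$, where $K$ is the output dimension. The mechanism is the Lipschitz bound itself. When it binds, it pins the leading singular vectors of the weight, and the residual it leaves can damp all other directions. For every nondegenerate classification data set, a wide softplus network with a pooling readout and a small enough bound converges to a weight of rank exactly $K$, without weight decay. On a family of tanh examples, the conclusion fails as soon as the bound is slack.

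## 1 INTRODUCTION

A network with a known Lipschitz constant comes with a deterministic robustness certificate. Fazlyab et al. (2019) certify such constants by semidefinite programming. Wang & Manchester (2023) turn the certificate into an unconstrained parameterization, the Sandwich layer, which can be trained by plain GD.

In deep linear networks, GD from a scaled orthogonal initialization acts within fixed low-dimensional subspaces (Yaras et al., 2023; 2024). Xu et al. (2026) give an approximate version for two-layer perceptrons with smooth activations. The closest work to ours is Theorem 3.6 of Anonymous (2027), which treats a two-layer Sandwich network with whitened data, squared loss and trainable weight $Y\in\mathbb R^{d\times m}$. With $p=d-2K$, it bounds the step outside a fixed $2K\times(m-p)$ block by a multiple of

$$\eta\big[\kappa^t(1-\kappa^t)+\sqrt p\,s_{K+1}(G(t))\big],\qquad t\ge1. \tag{1}$$

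Here $\eta$ is the step size, $G(t)$ is the gradient, and $\kappa^t$ is its *assumed* decay rate up to a fixed horizon. Two more assumptions constrain the singular values of $G(t)$. Xu et al. quantify their bound under similar assumptions. Even without the tail term, the sum of (1) over training is of order one. So (1) does not show that the accumulated leakage is smaller than the update.

Other results on low-dimensional training concern an initial phase (Hu et al., 2020; Chen et al., 2023), or use weight decay and Gaussian inputs (Mousavi-Hosseini et al., 2023). We show that a binding Lipschitz bound can take the place of weight decay. Our contributions are:

1. **Summable leakage without trajectory assumptions.** We bound the total length of the trajectory outside a fixed space of matrices of rank at most $K$, over an infinite horizon. Exponential decay of the gradient is a conclusion (Theorem 3.5).
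2. **Verification on data.** The hypotheses hold for all nondegenerate classification data with softplus and a pooling readout, and the limit then has rank exactly $K$. They also hold for tanh on Gaussian mixtures (Section 3.2).
3. **Sharpness.** We prove lower bounds on the leakage and exhibit a sharp threshold in the Lipschitz bound (Section 3.3).

The proof separates fast motion toward a manifold of minimizers from slow motion along it. This idea is classical (Fenichel, 1979) and was applied to training by Li et al. (2022) and Boursier et al. (2025). Our curvature matrices are versions of the splitting matrices of Fukumizu & Amari (2000) and Wu et al. (2019).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $s_i(\cdot)$ for the $i$-th singular value. The matrix with columns $x_1,\dots,x_m$ is $[x_j]_j$. The symbol $\mathbb E$ denotes the average over the training set.

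## 2 PROBLEM SETUP AND PRELIMINARIES

We study the network of Anonymous (2027, Assumption 3.2), in which the skew parameters vanish and the readout $W_2\in\mathbb R^{K\times m}$ is frozen:

$$f_Y(x)=\sqrt2\,W_2A\,\sigma(-\sqrt2\,gB^\top x),\quad A=(I-Y^\top Y)(I+Y^\top Y)^{-1},\quad B=2Y(I+Y^\top Y)^{-1}. \tag{2}$$

Here $g>0$ is the hidden gain and $K<\min(d,m)$. If $0\le\sigma'\le1$, then $f_Y$ is $g\|W_2\|_2$-Lipschitz for every $Y$.

Let $a=\sigma'(0)$. Write $-agW_2=DV^\top$, where $D\in\mathbb R^{K\times K}$ and $V\in\mathbb R^{m\times K}$ has orthonormal columns. Then

$$f_Y=D\,o_Y,\qquad o_Y(x)=2V^\top A\,\varphi(B^\top x),\qquad \varphi(z)=-\frac{\sigma(-\sqrt2gz)}{\sqrt2ag}. \tag{3}$$

Each sample $(x,T)$ has a loss $\ell:\mathbb R^K\to\mathbb R$, into which we absorb $D$. For example, the squared loss is $\ell(o)=\frac12\|Do-T\|^2$. Training is given by

$$\mathcal L(Y)=\mathbb E\,\ell(o_Y(x)),\qquad G(t)=\nabla\mathcal L(Y(t)),\qquad Y(t+1)=Y(t)-\eta G(t).$$

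The *whitened case* is the squared loss with $\mathbb E[xx^\top]$ a multiple of the identity.

Let $v_j^\top$ be the rows of $V$, which we assume are nonzero. For a matrix with $m$ columns, define

$$\|[x_j]_j\|_V=\max_j\|x_j\|/\|v_j\|.$$

Since $\sum_j\|v_j\|^2=K$, we have $\|X\|_F\le\sqrt K\|X\|_V$. The initialization $Y(0)=\rho Q$ with $QQ^\top=I$ satisfies $\|Y(0)\|_V\le\rho/\min_j\|v_j\|$.

## 3 ANALYSIS OF LOW-RANK TRAINING DYNAMICS OVER AN INFINITE HORIZON

### 3.1 Two-layer Sandwich network with a binding bound

**Assumption 3.1 (Activation, loss and data).** For some $M\ge1$:

- **Activation.** $\sigma\in C^3$, $\sigma(0)=0$, $a>0$, $0\le\sigma'\le1$, and $|\sigma''|,|\sigma'''|\le M$.
- **Loss.** Each $\ell$ is convex and real analytic. Its derivatives of orders two to four are bounded by $M$.
- **Data.** $\mathbb E\|\nabla\ell(0)\|^6\le M$, and $\mathbb E(u^\top x)^6\le M$ for every unit vector $u$.

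This covers the squared and logistic losses on any finite data set. The next assumption concerns the convex problem of minimizing $\ell_0(J)=\mathbb E\,\ell(J^\top x)$ subject to $\|J\|_2\le1$. It asks for a positive definite Lagrange multiplier.

**Assumption 3.2 (Binding bound).** There are $U\in\mathbb R^{d\times K}$ with orthonormal columns and a symmetric $\Lambda\succeq\lambda I$, $\lambda>0$, such that $\nabla\ell_0(U)=-U\Lambda$.

For the squared loss with $\mathbb E[xx^\top]=I$ and $D=\beta I$, $\beta>0$, this holds exactly when

$$\beta<s_K(\mathbb E[xT^\top]). \tag{4}$$

In that case $U$ is the polar factor of $\mathbb E[xT^\top]$.

Put $P_U^\perp=I-UU^\top$, $P_V^\perp=I-VV^\top$ and

$$\alpha=\sqrt2-1,\quad Y_*=\alpha UV^\top,\quad x_U=U^\top x,\quad x_\perp=P_U^\perp x,\quad r=-\nabla\ell(x_U).$$

Assumption 3.2 then reads $\mathbb E[x_Ur^\top]=\Lambda$ and $\mathbb E[x_\perp r^\top]=0$. At $Y_*$, neuron $j$ has pre-activation $\pi_j=-g\,v_j^\top x_U$. Let $q=2$ if $\sigma''(0)=0$, and $q=1$ otherwise. Define

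$$\epsilon=\big(g\max_j\|v_j\|\big)^q,\qquad H_j=g\,\mathbb E\big[(v_j^\top r)\,\sigma''(\pi_j)\,x_\perp x_\perp^\top\big], \tag{5}$$

$$k_j=\mathbb E\big[(v_j^\top r)\,\sigma'(\pi_j)\,x_\perp\big],\qquad \zeta=\epsilon^{-1}\big\|[k_j]_jP_V^\perp\big\|_V. \tag{6}$$

The number $\epsilon$ measures the strength of the nonlinearity. For a flat readout it is of order $m^{-q/2}$. The number $\zeta$ measures the force that pushes neurons out of the range of $U$, and $H_j$ is the curvature that opposes it.

**Assumption 3.3 (Damping).** For some $\nu\in(0,1]$ and all $j$, $H_j\succeq\nu\epsilon P_U^\perp$.

None of these assumptions refers to the trajectory.

**Definition 3.4 (Total leakage).** Let $\mathcal QX=X-UU^\top XVV^\top$ in the whitened case, and $\mathcal QX=X-XVV^\top$ otherwise. Set

$$\mathrm{Leak}=\sum_{t=0}^\infty\big\|\mathcal Q\big(Y(t+1)-Y(t)\big)\big\|_V .$$

**Theorem 3.5.** *Let Assumptions 3.1–3.3 hold, and put*

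$$\theta=\|Y(0)\|_V+\zeta+\epsilon\log(e+1/\epsilon).$$

*There are $c,C>0$, depending only on $K,M,a,\lambda$ and the function $\ell_0$, such that the following hold whenever $\eta\le c$ and $\theta\le c\nu^4$.*

*(a) $\mathrm{Leak}\le C\theta/\nu^2$.*

*(b) $\|G(t)\|_V\le Ce^{-\nu\epsilon\eta t}$ for all $t\ge0$, and $\sum_t\eta\|G(t)\|_V\le C$.*

*(c) $Y(t)$ converges to a strict local minimizer $Y_\infty$, which is the same for all such initializations, and*

$$\|Y_\infty-(\sqrt2-1)UV^\top\|_V\le C(\zeta+\epsilon)/\nu^2 .$$

*In the whitened case, $c$ and $C$ depend only on $K,M,a,\lambda$.*

*Proof sketch.* With a linear activation, the layer sends a singular value $s$ of $Y$ to the gain $\sin(4\arctan s)$, which peaks at $\alpha$. First, we show that the gradient flow of this linear network converges from zero to $Y_*$. Second, a sum-of-squares identity shows that the multiplier $\Lambda$ pins both $YV$ and $Y^\top U$. Errors in these components contract at a constant rate. Third, the only flat directions form the block $P_U^\perp YP_V^\perp$, and there the matrices $H_j$ contract at rate $\nu\epsilon$. We combine the two rates into one norm in which GD is a contraction. Appendix A has the full proof.

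The theorem also controls the blocks bounded in (1). Anonymous (2027) chooses matrices $L_s,R_s$ with orthonormal columns, orthogonal to the top-$K$ left and right singular vectors of $G(0)$. Each of the leaking blocks $\widetilde Y_{1,2},\widetilde Y_{1,3},\widetilde Y_{1,4}$ is a compression of $L_s^\top Y$ or of $YR_s$.

**Corollary 3.6.** *In the whitened case of Theorem 3.5,*

$$\sum_{t=0}^\infty\|\widetilde Y_{1,j}(t+1)-\widetilde Y_{1,j}(t)\|_F\le C\theta/\nu^2,\qquad j=2,3,4.$$

Thus **the sum of all leaking steps is small, while the leading block moves a distance of order one**. The bound has no horizon, no spectral tail and no normalization by $\sqrt p$. By part (c), **GD eventually erases the initialization**, including its component outside the leading block.

Assumptions 3.2 and 3.3 replace the trajectory assumptions behind (1), and are not implied by them. Appendix A.8 shows that the tail term in (1) can also be removed under the original hypotheses.

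### 3.2 Data that satisfy the assumptions

Call a classification data set *nondegenerate* if its $K$ class means are linearly independent and each class spans $\mathbb R^d$. Suppose $\sigma''(0)\ne0$, as for the shifted softplus $\log(1+e^z)-\log2$. A *pooling readout* splits the neurons into $K$ equal groups. It has $D=\beta I$ and $v_j=\operatorname{sign}(\sigma''(0))\sqrt{K/m}\,e_k$ for $j$ in group $k$.

**Corollary 3.7 (Exact rank $K$).** *Take a nondegenerate data set, not necessarily whitened, with one-hot labels and squared loss. Let $\sigma$ satisfy Assumption 3.1 with $\sigma''(0)\ne0$, and use a pooling readout. There is $\beta_0>0$, depending only on the data, with the following property. For each $\beta<\beta_0$, if $\epsilon=g\sqrt{K/m}$, $\eta$ and $\|Y(0)\|_V$ are below a constant independent of $m$, then*

$$\mathrm{Leak}\le C\big(\|Y(0)\|_V+\epsilon\log(1/\epsilon)\big),\qquad Y_\infty=Y_\infty VV^\top,\qquad \operatorname{rank}Y_\infty=K.$$

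For tanh we allow general readouts and the whole range (4). Let $\Delta$ be the supremum, over unit vectors $v\in\mathbb R^K$, of

$$\big\|\mathbb E[(v^\top r)(v^\top x_U)^2x_\perp]\big\|+\big\|\mathbb E[(v^\top r)(v^\top x_U)(x_\perp x_\perp^\top-P_U^\perp)]\big\|_2 .$$

**Corollary 3.8 (Tanh).** *Take $\sigma=\tanh$, the squared loss, $\mathbb E[xx^\top]=I$, and $D=\beta I$ satisfying (4). If $\Delta\le\lambda/4$ and $\epsilon\le c$, then Assumption 3.3 holds with*

$$\nu=\min(1,\lambda)\frac{\min_j\|v_j\|^2}{\max_j\|v_j\|^2},\qquad\text{and}\qquad\zeta\le C(\Delta+\epsilon).$$

Here $H_j\approx2g^2(v_j^\top\Lambda v_j)P_U^\perp$, so **the Lagrange multiplier of the Lipschitz bound acts as weight decay**. Take a flat readout, fixed $g$ and $Y(0)=\rho Q$. Then the total leakage is $O(\rho\sqrt m+\Delta+m^{-1}\log m)$ whenever this quantity is small.

Consider, for instance, a mixture of $K$ Gaussians with linearly independent means, a common nonsingular covariance and one-hot labels. After whitening, let the means be $\mu_k$ and the weights $p_k$. The common covariance is then $I-\sum_kp_k\mu_k\mu_k^\top$, and $U$ spans the means. Hence $x_\perp$ is standard Gaussian on the complement and independent of $(x_U,T)$, so the population value of $\Delta$ is zero. Since $\Delta$ is continuous in the moments, its sample value tends to zero almost surely as the sample grows.

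### 3.3 Sharpness

**Proposition 3.9.**

*(a) In Theorem 3.5, $\mathrm{Leak}\ge\|\mathcal QY(0)\|_V-C(\zeta+\epsilon)/\nu^2$. If $Y(0)=0$, then $\mathrm{Leak}\ge c\zeta-C\epsilon$.*

*(b) Let Assumptions 3.1 and 3.2 hold, with $\nu\in(0,1]$ and $\epsilon\le c\nu^2$. Suppose that $v_i=v_j$ for some $i\neq j$, and that $H_j$ has an eigenvalue at most $-\nu\epsilon$. Then $\mathcal L$ has no local minimizer with $\|Y-Y_*\|_V\le c\nu^2$.*

So the first two terms of $\theta$ and the sign in Assumption 3.3 are needed. The next result shows that the threshold (4) cannot be raised.

**Proposition 3.10.** *Let $K=1$, $\sigma=\tanh$ and $D=\beta$, with squared loss and $\mathbb E[xx^\top]=I$. Under the empirical law, let $(x_2,\dots,x_d)$ be centered and independent of $x_1$. Let $|x_1|$ be positive and nonconstant, and let $T=\operatorname{sign}x_1$. Fix $V=v$, with nonzero entries that are not all of the same modulus. Put $U=e_1$ and $\beta_*=\mathbb E|x_1|$.*

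*(a) If $\beta<\beta_*$ and $\eta$ is small, then $\mathrm{Leak}\to0$ as $g\to0$ and $Y(0)\to0$.*

*(b) If $\beta>\beta_*$, there is $c_0>0$ such that $\mathrm{Leak}\ge c_0$ for all sufficiently small $g$, $\eta$ and $Y(0)$.*

## 4 CONCLUSION

A binding Lipschitz bound can keep GD near a fixed space of rank-$K$ matrices for all time, and can make the limit exactly low rank. The conditions are static, and the threshold in the bound is sharp. The result covers the regime of small $\epsilon$, where the network stays close to a linear map on the data. It also concerns tight bounds: for one-hot labels, the threshold (4) is at most $K^{-1/2}$. We do not treat deep networks or trained skew and readout parameters.

## A APPENDIX

In A.1–A.5, Assumptions 3.1 and 3.2 hold, $\epsilon\le1$, and the constants $c,C,C_i$ depend only on $K,M,a,\lambda$. For matrices with $m$ columns, and for multilinear maps between them, $O(\cdot)$ refers to $\|\cdot\|_V$. We will use

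$$\|LX\|_V\le\|L\|_2\|X\|_V,\qquad\|XX'^\top\|_F\le K\|X\|_V\|X'\|_V,\qquad\|V^\top\|_V=1. \tag{7}$$

Define $\Pi X=P_U^\perp XP_V^\perp$ and $\Pi^\perp=\mathrm{Id}-\Pi$. We call the range of $\Pi$ the *bulk*. By (7), $\Pi$ and $\mathcal Q$ are $O(1)$. Also $\Pi\mathcal Q=\mathcal Q\Pi=\Pi$. An operator bound in $\|\cdot\|_V$ bounds the spectral radius, so for a self-adjoint operator it holds in the Frobenius norm too.

Let $\mathcal L_0$ be the loss with $\varphi$ replaced by the identity, and let $\mathcal R=\mathcal L-\mathcal L_0$. Then

$$\mathcal L_0(Y)=\ell_0(h(Y)V),\qquad h(Y)=2BA=\hat h(YY^\top)Y,\qquad\hat h(t)=\frac{4(1-t)}{(1+t)^2}.$$

The map $h$ applies the odd function $h(s)=\sin(4\arctan s)$ to the singular values. In particular, $\|h(Y)\|_2\le1$.

The function $\mathcal L_0$ is invariant under $Y\mapsto Y(2VV^\top-I)$. In the whitened case,

$$\nabla\ell_0(J)=(J-U)\Omega-U\Lambda\quad\text{for some }0\preceq\Omega\preceq CI, \tag{8}$$

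so $\mathcal L_0$ is also invariant under $Y\mapsto(2UU^\top-I)Y$. In both cases,

$$\mathcal QY=0\ \Longrightarrow\ \mathcal Q\nabla\mathcal L_0(Y)=0. \tag{9}$$

### A.1 Analytical gradients and smoothness

**Lemma A.1.** *On $\{\|Y\|_V\le1\}$, the map $\nabla\mathcal L_0$ and its first three derivatives are $O(1)$. The map $\nabla\mathcal R$ and its first two derivatives are $O(\epsilon)$.*

*Proof.* Put $E=(I+YY^\top)^{-1}$ and $W=V^\top A$. Then $B=2EY$ and $W=V^\top-(YV)^\top B$. Differentiating gives

$$dB=E(2\,dY-dY\,Y^\top B-Y\,dY^\top B).$$

So if a function of $(W,B)$ has gradient $(G_W,G_B)$, its gradient in $Y$ is

$$2\widetilde G-(\widetilde GB^\top+B\widetilde G^\top)Y-(BG_W^\top)V^\top,\qquad\widetilde G=E(G_B-YVG_W). \tag{10}$$

By (7) and $\|E\|_2\le1$, both $(W,B)$ and the linear map (10) are $O(1)$, as are their derivatives in $Y$ of each fixed order. It therefore suffices to prove the bounds in the variables $W=[w_j]_j$ and $B=[b_j]_j$, with $\|W\|_V,\|B\|_V\le C$.

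For $\mathcal L_0$, put $J=2BW^\top$. The gradients are $2\nabla\ell_0(J)^\top B$ and $2\nabla\ell_0(J)W$. By Hölder's inequality, the derivatives of $\ell_0$ of orders one to four are bounded on bounded sets. This proves the first claim.

For $\mathcal R$, put $\psi(z)=z-\varphi(z)$. Taylor's theorem gives

$$|\psi^{(k)}(z)|\le Cg^q|z|^{q+1-k}\quad(k=0,1,2),\qquad|\varphi^{(k)}|\le Cg^{k-1}\quad(k=1,2,3).$$

Write $O_k(b)$ for a function of the sample whose $L^{6/k}$ norm is at most $Cb$. By Hölder's inequality, the indices add under products, as long as their sum is at most 6.

Let $\partial^i$, $i\le2$, denote derivatives in $(W,B)$ along directions of unit $\|\cdot\|_V$ norm. Put $z_j=b_j^\top x$. Both $z_j$ and $\partial z_j$ are $O_1(\|v_j\|)$. Since $(g\|v_j\|)^2\le\epsilon\le1$,

$$\begin{aligned}\partial^i\varphi(z_j)&=O_{\max(i,1)}(\|v_j\|),&\partial^i\varphi'(z_j)&=O_i(1),\\ \partial^i\psi(z_j)&=O_3(\epsilon\|v_j\|),&\partial^i\psi'(z_j)&=O_2(\epsilon).\end{aligned} \tag{11}$$

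Write $o_Y=o_0-\xi$, with $o_0=2\sum_jw_jz_j$ and $\xi=2\sum_jw_j\psi(z_j)$. Summing (11) over $j$ gives $\partial^i\xi=O_3(\epsilon)$, while $\partial^io_0$ and $\partial^io_Y$ are $O_{\max(i,1)}(1)$.

Let $e=-\nabla\ell(o_Y)$ and $e_0=-\nabla\ell(o_0)$. We have $e-e_0=\int_0^1\nabla^2\ell(o_0-u\xi)\,\xi\,du$. The chain rule now gives

$$\partial^ie_0=O_{\max(i,1)}(1),\qquad\partial^i(e-e_0)=O_{3+i}(\epsilon). \tag{12}$$

Finally,

$$\begin{aligned}\nabla_{w_j}\mathcal R&=2\,\mathbb E\big[e_0\psi(z_j)-(e-e_0)\varphi(z_j)\big],\\ \nabla_{b_j}\mathcal R&=2\,\mathbb E\big[w_j^\top\big(e_0\psi'(z_j)-(e-e_0)\varphi'(z_j)\big)\,x\big].\end{aligned}$$

Pair the second line with a unit vector $u$, for which $u^\top x=O_1(1)$. After at most two differentiations, every term inside either average is $O_6(\epsilon\|v_j\|)$, by (11) and (12). Its mean is therefore at most $C\epsilon\|v_j\|$. ∎

### A.2 The Lipschitz bound pins the singular vectors

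For $\|J\|_2\le1$, the symmetric part of $I-U^\top J$ is positive semidefinite. Convexity and Assumption 3.2 give

$$\ell_0(J)-\ell_0(U)\ge\operatorname{tr}\big(\Lambda(I-U^\top J)\big)\ge\lambda\big(K-\langle U,J\rangle\big)\ge\tfrac\lambda2\|J-U\|_F^2. \tag{13}$$

**Lemma A.2.** *For every $Z$ in the bulk, $Y_*+Z$ minimizes $\mathcal L_0$. If $\|Y\|_2\le1$, then*

$$\mathcal L_0(Y)-\mathcal L_0(Y_*)\ge\tfrac\lambda4\|\Pi^\perp(Y-Y_*)\|_F^2 .$$

*Consequently $\mathcal H=\nabla^2\mathcal L_0(Y_*)$ satisfies $\mathcal H\Pi=0$ and $\mathcal H\succeq\frac\lambda2\Pi^\perp$.*

*Proof.* We have $h(Y_*+Z)V=U$, so the first claim follows from (13).

For the second, we complete a square, in the manner of the Lipschitz certificate of Wang & Manchester (2023). Let $A'=(I-YY^\top)(I+YY^\top)^{-1}$. Then $A^2+B^\top B=I$, $A'^2+BB^\top=I$ and $A'B=BA$. Hence

$$2\big(K-\langle U,h(Y)V\rangle\big)=\|A'U-BV\|_F^2+\|AV-B^\top U\|_F^2. \tag{14}$$

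Put $p_1=(Y-Y_*)V$ and $p_2=(Y-Y_*)^\top U$. Since $\alpha^2+2\alpha=1$,

$$\begin{aligned}(I+YY^\top)(A'U-BV)&=-(1+\sqrt2)p_1-Yp_2,\\(I+Y^\top Y)(AV-B^\top U)&=-(1+\sqrt2)p_2-Y^\top p_1 .\end{aligned}$$

For $\|Y\|_2\le1$, the pair on the right has norm at least $\sqrt2\,\|(p_1,p_2)\|_F$. The prefactors on the left have norm at most 2. So (14) is at least $\frac12\|(p_1,p_2)\|_F^2\ge\frac12\|\Pi^\perp(Y-Y_*)\|_F^2$. Now apply (13). ∎

### A.3 Fast and slow directions

For $Z=[Z_j]_j$ in the bulk, define the self-adjoint operator

$$\mathcal DZ=\tfrac8a\,[H_jZ_j]_j\,P_V^\perp .$$

By (5) and Hölder's inequality, $\|H_j\|_2\le C\epsilon$. Thus $\mathcal D=O(\epsilon)$.

**Lemma A.3.** *We have*

$$\Pi\nabla\mathcal L(Y_*)=-\tfrac{2\sqrt2}a[k_j]_jP_V^\perp+O(\epsilon^2). \tag{15}$$

*Let $Y=Y_*+F+Z$ with $\Pi F=0$ and $\Pi Z=Z$. Suppose $f=\|F\|_V$ and $z=\|Z\|_V$ are at most $1/4$. Then*

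$$\nabla^2\mathcal L(Y)=\mathcal H+O(f+z+\epsilon),\qquad\Pi\nabla^2\mathcal L(Y),\ \nabla^2\mathcal L(Y)\Pi=O(f+\epsilon), \tag{16}$$

$$\Pi\nabla^2\mathcal L(Y)\Pi=\mathcal D\Pi+O\big(f^2+\epsilon(f+z+\epsilon)\big). \tag{17}$$

*The bounds (16) hold for $\mathcal L_0$ without the terms $\epsilon$.*

*Proof.* At $Y_*+Z$ we have $W=V^\top/\sqrt2$ and $B=UV^\top/\sqrt2+2(I+ZZ^\top)^{-1}Z$. Up to terms of third order in $Z$, therefore,

$$\mathcal L(Y_*+Z)=\mathbb E\,\ell\Big(x_U-\sqrt2\sum_jv_j\psi(z_j)\Big),\qquad z_j=\frac{v_j^\top x_U}{\sqrt2}+2Z_j^\top x_\perp .$$

The bulk gradient of the right side is $2\sqrt2\,\big[\mathbb E[(v_j^\top e)\psi'(z_j)x_\perp]\big]_jP_V^\perp$. At $Z=0$,

$$\psi'(z_j)=1-\sigma'(\pi_j)/a,\qquad\psi''(z_j)=\sqrt2g\,\sigma''(\pi_j)/a.$$

At this point, $e-r$ and the bulk derivatives of $e$ are $O_3(\epsilon)$. By (11), replacing $e$ with $r$ changes the gradient and its derivative by $O(\epsilon^2)$. Since $\mathbb E[x_\perp r^\top]=0$, we obtain (15), and also (17) at $Y=Y_*$.

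By Lemma A.2, $\nabla\mathcal L_0(Y_*+Z)=0$ for all bulk $Z$. Differentiating once in $Z$ shows that $\nabla^2\mathcal L_0(Y_*+Z)$ annihilates the bulk. Differentiating twice shows that the third derivative of $\mathcal L_0$ at $Y_*+Z$ vanishes when two of its arguments lie in the bulk. Taylor expansion in $F$ and Lemma A.1 give

$$\Pi\nabla^2\mathcal L_0(Y),\ \nabla^2\mathcal L_0(Y)\Pi=O(f),\qquad\Pi\nabla^2\mathcal L_0(Y)\Pi=O(f^2).$$

The claims follow, because $\nabla^2\mathcal L_0$ is $C$-Lipschitz, while $\nabla^2\mathcal R$ is $O(\epsilon)$ and $C\epsilon$-Lipschitz. ∎

Define the fast and slow seminorms

$$|X|_f=\|XV\|_F+\|UU^\top XP_V^\perp\|_V,\qquad|X|_s=\|\Pi X\|_V+C_1\nu^{-1}\|\Pi X\|_F .$$

By (7), $|X|_f$ is within constant factors of $\|\Pi^\perp X\|_V$. Also $\|\Pi X\|_V\le|X|_s\le C\nu^{-1}\|\Pi X\|_V$.

**Lemma A.4.** *Let $\eta\le c$. Then $|X-\eta\mathcal HX|_f\le(1-\lambda\eta/2)|X|_f$. Under Assumption 3.3, for a suitable $C_1$ and all bulk $Z$,*

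$$|Z-\eta\mathcal DZ|_s\le(1-4\eta\nu\epsilon)|Z|_s .$$

*Proof.* If $RV=0$, then $\mathcal L_0(yV^\top+R)=\ell_0\big(\hat h(yy^\top+RR^\top)y\big)$. So $\mathcal H$ preserves the matrices $yV^\top$, and it acts on those with $RV=0$ by $R\mapsto\Theta R$ for a symmetric $d\times d$ matrix $\Theta$.

By Lemmas A.1 and A.2, $\mathcal H$ has spectrum in $[\lambda/2,C]$ on the first space. Likewise, $\Theta P_U^\perp=0$ and $\Theta$ has spectrum in $[\lambda/2,C]$ on the range of $U$. Both terms of $|\cdot|_f$ therefore contract, the second by (7).

For the slow part, $a\le1$ gives $\mathcal D\succeq8\nu\epsilon$ on the bulk. Hence $\|Z-\eta\mathcal DZ\|_F\le(1-8\eta\nu\epsilon)\|Z\|_F$. Moreover,

$$Z-\eta\mathcal DZ=\big[(I-\tfrac{8\eta}aH_j)Z_j\big]_j+\tfrac{8\eta}a[H_jZ_j]_jVV^\top .$$

For a large enough constant $C_1$, this gives

$$\|Z-\eta\mathcal DZ\|_V\le(1-8\eta\nu\epsilon)\|Z\|_V+4C_1\eta\epsilon\|Z\|_F .$$

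Add $C_1/\nu$ times the Frobenius estimate. ∎

### A.4 Global convergence of the linear flow

By (9), the gradient flow of $\mathcal L_0$ from zero is $y(\tau)V^\top$. Here $y(\tau)\in\mathbb R^{d\times K}$ is the gradient flow of $\ell_0\circ h$ from zero.

**Lemma A.5.** *We have $\|y(\tau)\|_2<\alpha$ for all $\tau$, and $y(\tau)\to\alpha U$. In the whitened case, the time needed to reach $\|y-\alpha U\|_F<\delta$ is bounded in terms of $K,M,\lambda,\delta$.*

*Proof.* **1. The flow stays in the ball.** Put $S=y^\top y$, $P=\alpha^2I-S$, $\Gamma=\nabla\ell_0(h(y))$ and $N=y^\top\Gamma$. Since $h(y)=y\hat h(S)$,

$$-\dot y=\Gamma\hat h(S)+y\,D\hat h(S)[N+N^\top].$$

We use the Daleckii–Krein formula (Bhatia, 1997, Section V.3). It states that, in an eigenbasis of $S$, the derivative $D\hat h(S)$ multiplies entry $(i,j)$ by the divided difference $\hat h[t_i,t_j]$ at the eigenvalues. It follows that

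$$\dot P=\omega(S)[N]+\omega(S)[N]^\top,\qquad\omega(t,t')=\hat h(t')+(t+t')\,\hat h[t,t'].$$

Here $\omega(S)$ is the operator obtained by substituting left and right multiplication by $S$ for $t$ and $t'$.

The function $\omega$ is a polynomial divided by $(1+t)^2(1+t')^2$. Also $\omega(s^2,s^2)=h'(s)$, which vanishes at $s=\alpha$. Hence

$$\omega=(\alpha^2-t)\,\omega_1+(\alpha^2-t')\,\omega_2,\qquad(\omega_1+\omega_2)(\alpha^2,\alpha^2)=-\frac{h''(\alpha)}{2\alpha},$$

for rational functions $\omega_1,\omega_2$ with the same denominator. Thus

$$\dot P=P\mathsf M+\mathsf M^\top P,\qquad\mathsf M=\omega_1(S)[N]+\omega_2(S)[N]^\top,$$

and $\mathsf M$ is continuous in $y$. Let $\dot\Phi=\Phi\mathsf M$ with $\Phi(0)=I$. Then $P=\alpha^2\Phi^\top\Phi\succ0$, so $\|y\|_2<\alpha$. Since $P\preceq\alpha^2I$, we also have $\|\Phi\|_2\le1$.

**2. The limit is critical.** A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). Call this point $\bar y$, and let $s_i\le\alpha$ be its singular values.

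Apply the Daleckii–Krein formula to the symmetric dilation of $\bar y$. In the singular bases, $Dh(\bar y)$ multiplies

- the symmetric part of the top $K\times K$ block entrywise by $h[s_i,s_j]$;
- the skew part of that block entrywise by $h[s_i,-s_j]$;
- column $j$ of the remaining block by $h[s_j,0]$.

Since $h'>0$ on $(-\alpha,\alpha)$, the only multipliers that vanish are the symmetric ones with $s_i=s_j=\alpha$. Criticality therefore gives

$$\nabla\ell_0(h(\bar y))=-\bar U\bar\Lambda\bar V^\top .$$

Here $\bar\Lambda$ is symmetric, and $\bar U,\bar V$ hold the singular vectors with singular value $\alpha$. The right side is zero if there are none. It follows that

$$\mathsf M\to\bar{\mathsf M}=\tfrac12h''(\alpha)\bar V\bar\Lambda\bar V^\top,\qquad\text{where }h''(\alpha)<0.$$

**3. The limit is optimal.** Suppose $\bar\Lambda$ has a negative eigenvalue. Choose $\mu>0$ below the largest eigenvalue of $\bar{\mathsf M}$ and outside its spectrum. For a solution of $\dot w=\mathsf M^\top w$, put $\chi=w^\top(\bar{\mathsf M}-\mu I)w$. For all large $\tau$, uniformly over solutions,

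$$\dot\chi=2\mu\chi+2\|(\bar{\mathsf M}-\mu I)w\|^2+o(1)\|w\|^2\ge2\mu\chi .$$

A solution chosen to have $\chi>0$ at such a time is unbounded. But every solution has the form $\Phi^\top w(0)$, and $\|\Phi\|_2\le1$. This contradiction shows that $\bar\Lambda\succeq0$.

For $\|J\|_2\le1$ we now have

$$\langle\nabla\ell_0(h(\bar y)),J-h(\bar y)\rangle=\operatorname{tr}\big(\bar\Lambda(I-\bar U^\top J\bar V)\big)\ge0 .$$

So $h(\bar y)$ minimizes $\ell_0$ on the unit ball. By (13), $h(\bar y)=U$, and therefore $\bar y=\alpha U$.

**4. Uniformity.** In the whitened case, $y=Uy'$. By (8), the $K\times K$ flow $y'$ depends only on $(\Omega,\Lambda)$, which lies in the compact set $\{0\preceq\Omega\preceq CI,\ \lambda I\preceq\Lambda\preceq CI\}$. Steps 1–3 apply at every point of this set. The first entry time into an open ball is finite and upper semicontinuous there, hence bounded. ∎

### A.5 Low-rank training dynamics: proof of Theorem 3.5

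Write $Y(t)=Y_*+F_t+Z_t$ with $Z_t=\Pi Y(t)$. Let $\delta>0$ be a small constant depending only on $K,M,a,\lambda$, and set

$$\mathcal T=\{Y:\ |Y-Y_*|_f\le\delta,\ \|\Pi Y\|_V\le\delta\}.$$

By Lemma A.5, choose $\tau_0$ with $\|y(\tau_0)-\alpha U\|_F<\delta/4$. Constants $C'$ may depend on $\tau_0$. The constant $c$ of the theorem is chosen last. Note that $\epsilon\le\theta\le c\nu^4$.

**Phase 1: reaching $\mathcal T$.** Let $t_0=\lfloor\tau_0/\eta\rfloor$. By Lemma A.1, GD is an Euler scheme for the flow of $\mathcal L_0$, with an extra error $O(\eta\epsilon)$ per step. Gronwall's inequality gives

$$\|Y(t)-y(\eta t)V^\top\|_V\le C'(\eta+\theta),\qquad t\le t_0 .$$

For small $c$, this keeps the iterates in the ball of Lemma A.1 by induction, and it gives $|F_{t_0}|_f\le\delta/2$.

By (9) and Lemma A.1, $\|\mathcal QG(t)\|_V\le C(\|\mathcal QY(t)\|_V+\epsilon)$. A second use of Gronwall's inequality gives

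$$\|\mathcal QY(t_0)\|_V+\sum_{t<t_0}\eta\|\mathcal QG(t)\|_V\le C'\theta. \tag{18}$$

In particular, $Y(t_0)\in\mathcal T$.

**Phase 2: contraction of the fast part.** Take $Y=Y_*+F+Z\in\mathcal T$. Integrating (16) from $Y_*+Z$ gives

$$\nabla\mathcal L(Y)=\mathcal HF+O(\delta\|F\|_V+\epsilon). \tag{19}$$

For small $\delta$, Lemma A.4 shows that whenever $Y(t)\in\mathcal T$,

$$|F_{t+1}|_f\le(1-\lambda\eta/4)|F_t|_f+C\eta\epsilon. \tag{20}$$

Let $t_1=t_0+\lceil4\log(1/\epsilon)/(\lambda\eta)\rceil$. Suppose that $Y(t)\in\mathcal T$ for $t_0\le t<t'$, where $t'\le t_1$. All sums in this phase run over that range. By (20), and since $\theta\le\delta$, we have $\sum\eta\|F_t\|_V\le C\delta$.

Put $E_t=\mathcal QF_t$, so that $\mathcal QY(t)=E_t+Z_t$. By (9), the self-adjoint operator $\mathcal H$ commutes with $\mathcal Q$. Integrate $\mathcal Q\nabla^2\mathcal L_0$ along the segment from $Y(t)-\mathcal QY(t)$ to $Y(t)$. With (9) and (16), this gives

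$$\mathcal QG(t)=\mathcal HE_t+\mathrm{err}_t,\qquad\|\mathrm{err}_t\|_V\le C\big(\delta\|E_t\|_V+\|F_t\|_V\|Z_t\|_V+\epsilon\big). \tag{21}$$

Thus

$$E_{t+1}=E_t-\eta\mathcal HE_t-\eta\Pi^\perp\mathrm{err}_t,\qquad Z_{t+1}=Z_t-\eta\Pi\,\mathrm{err}_t .$$

Let $\mathcal E=\sum\eta\|\mathrm{err}_t\|_V$. By Lemma A.4,

$$\sum\eta\|E_t\|_V+\max_{t_0\le t\le t'}\|Z_t\|_V\le C\big(\|\mathcal QY(t_0)\|_V+\mathcal E\big).$$

Substituting this into (21) gives $\mathcal E\le C\delta(\|\mathcal QY(t_0)\|_V+\mathcal E)+C\theta$. For small $\delta$, (18) yields $\mathcal E\le C'\theta$. Hence

$$\|Z_{t'}\|_V+\sum\eta\|\mathcal QG(t)\|_V\le C'\theta. \tag{22}$$

By (20) and (22), $Y(t')\in\mathcal T$. By induction, (22) holds with $t'=t_1$.

Finally, (20) gives a constant $C_2$ such that $|F_t|_f\le C_2\epsilon$ for every $t\ge t_1$, provided the iterates from $t_0$ to $t-1$ lie in $\mathcal T$.

**Phase 3: contraction for all time.** For a small constant $\delta'$, consider the convex set

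$$\mathcal T'=\{Y:\ |Y-Y_*|_f\le C_2\epsilon,\ \|\Pi Y\|_V\le\delta'\nu^2\}\subset\mathcal T .$$

On $\mathcal T'$, the error in (17) is $O(\epsilon^2+\epsilon\delta'\nu^2)$. For small $\delta'$ and $c$, its operator norm with respect to $|\cdot|_s$ is at most $2\nu\epsilon$.

Let $Y\in\mathcal T'$ and $X'=X-\eta\nabla^2\mathcal L(Y)X$. Lemmas A.3 and A.4 give

$$\begin{aligned}|X'|_f&\le(1-\lambda\eta/4)|X|_f+C\eta\epsilon|X|_s,\\|X'|_s&\le(1-2\eta\nu\epsilon)|X|_s+C\eta\epsilon\nu^{-1}|X|_f .\end{aligned} \tag{23}$$

With this $C$, define the norm

$$|X|_*=|X|_s+\frac{8C\epsilon}{\lambda\nu}|X|_f .$$

Since $\epsilon\le c\nu^2$, (23) implies $|X'|_*\le(1-\eta\nu\epsilon)|X|_*$. Integrating along segments shows that the GD map is $(1-\eta\nu\epsilon)$-Lipschitz on $\mathcal T'$ in this norm. If $Y(t)$ and $Y(t+1)$ lie in $\mathcal T'$, the same integration gives both this contraction and (23) for $X=G(t)$ and $X'=G(t+1)$.

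On $\mathcal T'$, (19) gives $|\nabla\mathcal L|_f\le C\epsilon$, and (16) shows that $\Pi\nabla\mathcal L$ is $C\epsilon$-Lipschitz. With (15), we obtain

$$|\nabla\mathcal L(Y)|_*\le C\epsilon\nu^{-1}\big(\zeta+\epsilon+\|\Pi Y\|_V\big). \tag{24}$$

By (22), $Y(t_1)\in\mathcal T'$. As long as the iterates stay in $\mathcal T'$, we therefore have

$$|G(t)|_*\le C'\epsilon\nu^{-1}\theta\,(1-\eta\nu\epsilon)^{t-t_1},\qquad\sum_{t\ge t_1}\eta|G(t)|_s\le C'\theta/\nu^2. \tag{25}$$

The next iterate then has a bulk part of norm at most $C'\theta/\nu^2\le\delta'\nu^2$, and a fast part of seminorm at most $C_2\epsilon$. By induction, the iterates never leave $\mathcal T'$.

Summing the first line of (23) gives

$$\sum_{t\ge t_1}\eta|G(t)|_f\le C\Big(|G(t_1)|_f+\epsilon\sum_{t\ge t_1}\eta|G(t)|_s\Big)\le C\epsilon. \tag{26}$$

**Conclusion.** Adding (18), (22), (25) and (26) proves (a).

The path length is at most $C\tau_0$ in Phase 1. It is at most $C$ in Phase 2 by (19), and at most $C$ in Phase 3 by (25) and (26). Before $t_1$ we have $\|G(t)\|_V\le C$ and $\nu\epsilon\eta t\le C'$. From $t_1$ on, use $\|G(t)\|_V\le C(\nu/\epsilon)|G(t)|_*$ and (25). This proves (b).

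Since the path has finite length, it converges to a critical point $Y_\infty\in\mathcal T'$. By the contraction, this is the only critical point in $\mathcal T'$. Also, $\mathrm{Id}-\eta\nabla^2\mathcal L(Y_\infty)$ has spectral radius below one, so the Hessian is positive definite.

Apply the contraction to $Y_*$ and $Y_\infty$, and use (24):

$$|Y_\infty-Y_*|_*\le\frac{|\nabla\mathcal L(Y_*)|_*}{\nu\epsilon}\le\frac{C(\zeta+\epsilon)}{\nu^2}.$$

Together with $|Y_\infty-Y_*|_f\le C_2\epsilon$, this proves (c). The function $\ell_0$ entered the constants only through $\tau_0$, which Lemma A.5 bounds uniformly in the whitened case. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 3.6.* By (8) and (10), $\nabla\mathcal L(0)=-4U(\Omega+\Lambda)V^\top$. This matrix has rank $K$, and its $K$-th singular value is at least $4\lambda$. Lemma A.1 gives $\|G(0)-\nabla\mathcal L(0)\|_2\le C\theta$. Therefore

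$$4\lambda\|L_s^\top U\|_2\le\|L_s^\top\nabla\mathcal L(0)\|_2\le s_{K+1}(G(0))+C\theta\le2C\theta .$$

In the same way, $\|V^\top R_s\|_2\le C\theta$. So $\|L_s^\top G(t)\|_F$ and $\|G(t)R_s\|_F$ are both at most $\|\mathcal QG(t)\|_F+C\theta\|G(t)\|_F$. Sum over $t$, using Theorem 3.5(a) and (b). ∎

*Proof of Corollary 3.7.* The matrix $\Sigma=\mathbb E[xT^\top]$ has rank $K$. Let $U$ minimize $\ell_0$ on the unit spectral ball. For $\beta<s_K(\Sigma)/\|\mathbb E[xx^\top]\|_2$, the matrix

$$-\nabla\ell_0(U)=\beta\big(\Sigma-\beta\,\mathbb E[xx^\top]U\big)$$

has rank $K$. By optimality, $U$ maximizes the inner product with this matrix over the ball. So $U$ is its polar factor, and Assumption 3.2 holds.

Here $r=\beta(T-\beta x_U)$. For $j$ in group $k$,

$$H_j=\epsilon\beta|\sigma''(0)|\;\mathbb E\big[(T_k-\beta(x_U)_k)\,x_\perp x_\perp^\top\big]+O(\epsilon^2)$$

in spectral norm. Each class spans $\mathbb R^d$, so $\mathbb E[T_kxx^\top]\succeq\lambda_0I$ for some $\lambda_0>0$. Moreover,

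$$\big\|\mathbb E[(x_U)_kx_\perp x_\perp^\top]\big\|_2\le\sup_{\|u\|=1}\mathbb E|u^\top x|^3 .$$

For small $\beta$, and then small $\epsilon$, Assumption 3.3 holds with $\nu$ independent of $m$ and $g$. The vectors $k_j$ are constant on each group, so $\zeta=0$. Theorem 3.5 now gives the leakage bound.

By Theorem 3.5(c), we may compute $Y_\infty$ from $Y(0)=0$. The loss is invariant under permutations within groups. From zero, the columns in each group therefore stay equal, which gives $Y_\infty=Y_\infty VV^\top$. The rank is exactly $K$ because $\|Y_\infty-Y_*\|_2<\alpha$. ∎

*Proof of Corollary 3.8.* We have $\tanh'z=1-z^2+O(z^4)$ and $\tanh''z=-2z+O(|z|^3)$. By the sixth-moment bounds,

$$\begin{aligned}k_j&=-g^2\,\mathbb E[(v_j^\top r)(v_j^\top x_U)^2x_\perp]+O(g^4\|v_j\|^5),\\H_j&=2g^2\,\mathbb E[(v_j^\top r)(v_j^\top x_U)x_\perp x_\perp^\top]+O(g^4\|v_j\|^4).\end{aligned}$$

The first line gives $\zeta\le C(\Delta+\epsilon)$. Since $\mathbb E[x_Ur^\top]=\Lambda$, the second gives

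$$H_j\succeq g^2\|v_j\|^2(2\lambda-2\Delta-C\epsilon)P_U^\perp\succeq\lambda g^2\|v_j\|^2P_U^\perp .\qquad∎$$

### A.7 Proofs of sharpness

*Proof of Proposition 3.9.* (a) We have $\mathrm{Leak}\ge\|\mathcal QY_\infty-\mathcal QY(0)\|_V$ and $\mathcal QY_*=0$. The first bound follows from Theorem 3.5(c).

For the second, $\Pi\nabla\mathcal L$ is $C\epsilon$-Lipschitz on $\mathcal T'$ and vanishes at $Y_\infty$. So (15) gives

$$\epsilon\zeta-C\epsilon^2\le C\epsilon\big(\|\Pi Y_\infty\|_V+\epsilon\big).$$

It remains to use $\|\Pi Y_\infty\|_V\le C\|\mathcal QY_\infty\|_V$.

(b) The estimates (17) and (20) do not use Assumption 3.3. At a critical point in the stated ball, (20) forces $|F|_f\le C\epsilon$. The error in (17) is then at most $\nu\epsilon$, for small $c$.

Let $u$ be an eigenvector of $H_j$ for the given eigenvalue. The matrix $u(e_i-e_j)^\top$ lies in the bulk. It is an eigenvector of $\mathcal D$ with eigenvalue at most $-8\nu\epsilon$. So the Hessian has a negative direction. ∎

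*Proof of Proposition 3.10.* Here $\mathbb E[xT]=\beta_*e_1$. For $\beta<\beta_*$, independence gives $\Delta=0$. Part (a) follows from Corollary 3.8 and Theorem 3.5.

For (b), up to an additive constant, which we drop,

$$\mathcal L_0(Y)=\tfrac12\|\beta h(Y)v-\beta_*e_1\|^2 .$$

Let $y_0\in(0,\alpha)$ solve $\beta h(y_0)=\beta_*$, and put $Y_0=y_0e_1v^\top$. The flow of $\mathcal L_0$ from zero is one-dimensional and converges to $Y_0$.

*There is no critical point near $Y_0$.* The map $Y\mapsto h(Y)v$ is a submersion at $Y_0$, because $h(y_0)$ and $h'(y_0)$ are positive. The orthogonal projector $\mathcal P(Y)$ onto the kernel of its derivative is therefore continuous near $Y_0$. It satisfies $\mathcal P\nabla\mathcal L_0=0$.

As $g\to0$ we have $\psi(z)=\frac23g^2z^3+O(g^4)$. Hence, locally in $C^1$,

$$g^{-2}\mathcal R\to\mathcal R_0=\tfrac43\,\mathbb E\Big[e_0\sum_jw_j(b_j^\top x)^3\Big].$$

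Let $u=P_V^\perp(v_1^3,\dots,v_m^3)^\top$. This vector is nonzero because the $|v_j|$ are not all equal. Along the line $Y=Y_0+t\,e_1u^\top$, the vector $h(Y)v$ has zero derivative at $t=0$. On this line,

$$B=\frac{2e_1(y_0v+tu)^\top}{1+y_0^2+t^2\|u\|^2},\qquad W=v^\top-y_0e_1^\top B .$$

Differentiating at $t=0$ gives

$$\frac{d\mathcal R_0}{dt}=\frac{4\beta}3\,\mathbb E\big[(T-\beta_*x_1)x_1^3\big]\,\frac{8y_0^2(3-5y_0^2)}{(1+y_0^2)^4}\,\|u\|^2 .$$

Let $\xi,\xi'$ be independent copies of $|x_1|$. Since $\mathbb E\xi^2=1$, the average in this formula equals

$$\mathbb E\xi^2\,\mathbb E\xi^3-\mathbb E\xi\,\mathbb E\xi^4=-\tfrac12\mathbb E\big[\xi\xi'(\xi+\xi')(\xi-\xi')^2\big]<0 .$$

Also $5y_0^2<3$. Hence $\mathcal P\nabla\mathcal R_0(Y_0)\ne0$.

Write $y(Y)=e_1^\top Yv$. By continuity, there is $\delta\in(0,\min(y_0,\alpha-y_0))$ such that, for all small $g$, the loss $\mathcal L$ has no critical point in

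$$\mathcal U=\{Y:\ |y(Y)-y_0|\le\delta,\ \|\mathcal QY\|_V\le\delta\}.$$

*GD must leak.* By compactness, there are $b>0$ and $c_0\in(0,\delta/2]$ such that $\mathcal L_0\ge3b$ on the barrier

$$\{Y:\ \delta/2\le|y(Y)-y_0|\le\delta,\ \|\mathcal QY\|_V\le2c_0\}.$$

For small $g$, we have $\mathcal L\ge2b$ there. For small $g$, $\eta$ and $Y(0)$, Gronwall's inequality shows that GD reaches a point with $|y-y_0|<\delta/2$ and $\mathcal L\le b$. For small $\eta$, each step from $\mathcal U$ has Frobenius length below $\delta/2$ and lowers $\mathcal L$ by at least $\frac\eta2\|G(t)\|_F^2$.

Suppose that $\mathrm{Leak}<c_0$ and $\|\mathcal QY(0)\|_V\le c_0$. Then $\|\mathcal QY(t)\|_V\le2c_0$ for all $t$. The iterates can neither enter the barrier nor step over it, so they remain in $\mathcal U$. The descent inequality gives $G(t)\to0$. Then $\mathcal U$ contains a critical point, which is a contradiction. ∎

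### A.8 Removing the spectral tail under the earlier hypotheses

Take the setting of Anonymous (2027), with $Y(0)=\rho Q$ and with no condition on whether the bound binds. Of its three trajectory assumptions, keep only $\|G(t)\|_F\lesssim\kappa^t$, where $\kappa=e^{-c\eta}$. As in that paper, implicit constants may depend on the problem.

Summing the steps gives $\|Y(t)-Y(0)\|_F\lesssim1-\kappa^t$. The gradient is Lipschitz on bounded sets. Also $s_{K+1}(G(0))\lesssim\rho$, because $\nabla\mathcal L(0)$ has rank at most $K$. So each leaking block of $G(t)$ has Frobenius norm at most

$$\min\big\{\|G(t)\|_F,\ \sqrt p\,s_{K+1}(G(0))+\|G(t)-G(0)\|_F\big\}\lesssim\kappa^t\big(1-\kappa^t+\rho\sqrt p\big).$$

The last step uses the first entry when $\kappa^t\le\frac12$, and the second otherwise. Thus $s_{K+1}(G(t))$ in (1) can be replaced by $\rho\kappa^t$, and the other two trajectory assumptions are not needed.
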